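# A Short Proof of the BDU Estimation Theorem for Multiple Sources of Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sayed and Chandrasekaran solved the min-max least-squares problem in which each block of columns of the data matrix carries its own norm-bounded error. For a real matrix of full column rank and a measurement vector outside its range, they showed that the solution is unique, determined when it is zero, and characterized it when none of its blocks vanishes. We give a short, self-contained proof of their theorem under the same assumptions. One differentiation produces a candidate. One perturbation of the data, together with the Pythagorean theorem, then shows that the candidate is strictly better than every other vector. The proof needs neither a formula for the inner maximum nor any convex analysis, and it treats zero, regular, and boundary solutions together. It also exhibits a saddle point of the underlying game.**

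***Index Terms*—Bounded data uncertainties, least squares, regularization, robust estimation, saddle point, square-root Lasso.**

## I. Introduction

THE columns of a data matrix are often known to different accuracies. In an antenna array, for instance, each user contributes a column of estimated gains, and some of these estimates are better than others. Sayed and Chandrasekaran [1] modeled this situation by assigning an error bound to each block of columns and minimizing the largest residual that the bounds allow. The method is known as estimation with bounded data uncertainties (BDU).

Their main result [1, Theorem 2] describes the solution when the matrix has full column rank and the measurement lies outside its range. Its proof occupies two sections and three appendices, with separate arguments for the zero solution, the worst-case residual, uniqueness, and an orthogonality condition. Later work on the square-root Lasso allows a shorter derivation by convex analysis, which we recall in Section II-B.

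This paper shows that a single geometric step can replace most of either derivation. At a suitable vector, the error bounds are large enough to let every column of the matrix be projected onto the hyperplane orthogonal to the residual. The vector is the unique least-squares solution for the projected matrix, and no permitted error makes its residual longer than this projection does. It is therefore the unique BDU solution.

The complete proof consists of Lemmas 1 and 2 and the substitution that follows Theorem 1. It uses no result from the references.

## II. The BDU Formulation

In this section, we state the problem, review its known treatments, and summarize the solution.

### A. The Criterion

Let $A=[\,A_1\ \cdots\ A_K\,]\in\mathbb{R}^{N\times n}$, $b\in\mathbb{R}^N$, and $\eta_1,\ldots,\eta_K\ge0$ be given. Vectors $x=\mathrm{col}\{x_1,\ldots,x_K\}$ and perturbations $\delta A=[\,\delta A_1\ \cdots\ \delta A_K\,]$ are partitioned like $A$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A perturbation is *valid* if $\|\delta A_i\|\le\eta_i$ for all $i$. The BDU problem is

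$$\min_x F(x),\qquad F(x)\triangleq\max_{\delta A\ \text{valid}}\|b-(A+\delta A)x\|. \tag{1}$$

As in [1], we assume throughout that

$$\mathrm{rank}(A)=n\quad\text{and}\quad b\notin\mathcal{R}(A), \tag{2}$$

where $\mathcal{R}(A)$ is the range of $A$. Equivalently, the columns of $[\,A\ \ b\,]$ are linearly independent. In particular, $N>n$, $b\ne0$, and the unit residual

$$u(x)\triangleq\frac{b-Ax}{\|b-Ax\|}$$

is defined for every $x$. The triangle inequality gives

$$F(x)\le J(x)\triangleq\|b-Ax\|+\sum_{i=1}^K\eta_i\|x_i\|. \tag{3}$$

### B. Earlier Derivations

The case $K=1$ was solved in [2] and [3] and treated geometrically in [4]. Equality in (3) was proved in [1, Lemma 2], and related equivalences between robustness and regularization appear in [5]–[7]. The function $J$ is now known as the group square-root Lasso cost [8].

The shortest proof that we know how to assemble from this literature has four steps.

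a) Show that $F=J$, by proving (3) and constructing for each $x$ a perturbation that attains it [1], [5], [7].

b) Show that $J$ has a minimizer.

c) Show that $J$ is strictly convex, so that the minimizer is unique [1, Lemma 3]. (For the $\ell_1$ penalty, a uniqueness argument by duality is given in [10].)

d) Derive necessary and sufficient optimality conditions from Fermat's rule for convex functions, the subdifferential sum rule, and the subdifferential of a norm [9, Section 2].

We keep the inequality (3), step b), and the necessity half of d), for which ordinary derivatives suffice. The other three arguments are attainment in a), strict convexity in c), and sufficiency in d). They are replaced by one orthogonal decomposition, given in Lemma 2.

### C. Form of the Solution

Call $x$ *balanced* if, with $u=u(x)$, every block satisfies

$$\begin{cases}A_i^Tu=\eta_i\,x_i/\|x_i\|,&\text{if }x_i\ne0,\\[2pt] \|A_i^Tu\|\le\eta_i,&\text{if }x_i=0.\end{cases} \tag{4}$$

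These are the known optimality conditions of step d), but here they serve only as a definition. Following [1], a vector is *regular* if all its blocks are nonzero, and a nonzero vector that is not regular is a *boundary* vector. Put $a^\dagger=1/a$ for $a\neq0$, $0^\dagger=0$, and

$$q(x)\triangleq\mathrm{col}\{\eta_1\|x_1\|^\dagger x_1,\ldots,\eta_K\|x_K\|^\dagger x_K\}.$$

We will establish the following under (2).

1) There is exactly one balanced vector, and it is the unique solution of (1).

2) At $x=0$, condition (4) is the threshold test $\eta_i\ge\|A_i^Tb\|/\|b\|$ for all $i$.

3) At a regular $x$, condition (4) is equivalent to the orthogonality condition [1, (22)]

$$\left[A+\frac{(Ax-b)\,q^T(x)}{\|Ax-b\|}\right]^T(Ax-b)=0. \tag{5}$$

4) Condition (5) is in turn equivalent to the regularized equations [1, (24) and (25)]

$$(A^TA+D_\alpha)x=A^Tb,\qquad \alpha_i=\eta_i\|Ax-b\|\,\|x_i\|^\dagger, \tag{6}$$

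where $D_\alpha=\mathrm{diag}\{\alpha_1I,\ldots,\alpha_KI\}$.

## III. An Example with Two Sources

A small example motivates our choice of perturbation. It is not used in the proof. Take

$$A_1=\mathrm{col}\{1,0,0\},\quad A_2=\mathrm{col}\{0,1,0\},\quad b=\mathrm{col}\{3,1,2\},$$

with $\eta_1=2/3$ and $\eta_2=1/2$. At $x=\mathrm{col}\{1,0\}$ we have $u=\frac13\mathrm{col}\{2,1,2\}$. Thus $A_1^Tu=\eta_1$ and $A_2^Tu=1/3\le\eta_2$, so $x$ is a balanced boundary vector.

The worst-case perturbation chosen in [1] is $-uq^T(x)$. It produces the residual $\frac{11}{3}u$ and leaves $A_2$ unchanged, because $x_2=0$. Since $A_2$ is not orthogonal to $u$, the vector $x$ is not the least-squares solution for this perturbed matrix.

The valid perturbation $-uu^TA$ produces the same residual at $x$, but it also makes $A_2$ orthogonal to $u$. A competing vector can then gain nothing by using the second column. Perturbing the unused blocks in this way allows one argument to cover all cases.

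## IV. Existence of a Balanced Vector

We obtain a candidate by minimizing the upper bound $J$.

*Lemma 1 (Existence):* Under (2), a balanced vector exists.

*Proof:* The function $J$ is continuous. Since $A$ has full column rank, $J(x)\ge\|Ax\|-\|b\|\to\infty$ as $\|x\|\to\infty$. Hence $J$ has a minimizer $x$. Fix $i$, and let $g=A_i^Tu(x)$. The residual is nonzero, so $\|b-Ax\|$ is differentiable in $x_i$, with gradient $-g$.

If $x_i\ne0$, the gradient of $J$ in $x_i$ is $\eta_ix_i/\|x_i\|-g$, and it must vanish.

If $x_i=0$, replace $x_i$ by $tg$ with $t\ge0$. The right derivative of $J$ at $t=0$ is $\eta_i\|g\|-\|g\|^2$. It cannot be negative, so $\|g\|\le\eta_i$. $\square$

## V. Geometry of the Solution

We now show that any balanced vector is the unique solution, and then read off the theorem.

### A. Projection Along the Residual

*Lemma 2 (Strict Optimality):* Under (2), if $x$ is balanced, then $F(y)>F(x)$ for every $y\ne x$.

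*Proof:* Let $u=u(x)$ and $P=I-uu^T$. By (4),

$$u^Tb=u^T(b-Ax)+\sum_{i=1}^K(A_i^Tu)^Tx_i=J(x). \tag{7}$$

Also by (4), $\|uu^TA_i\|=\|A_i^Tu\|\le\eta_i$. Thus the perturbation $-uu^TA$, which turns $A$ into $PA$, is valid. For any $y$, its residual is a sum of two orthogonal vectors,

$$b-PAy=(u^Tb)\,u+P(b-Ay).$$

The Pythagorean theorem and (7) give

$$F(y)^2\ \ge\ \|b-PAy\|^2=J(x)^2+\|P(b-Ay)\|^2. \tag{8}$$

The last term vanishes only if $b-Ay=\lambda(b-Ax)$ for some scalar $\lambda$. The columns of $[\,A\ \ b\,]$ are independent, so this forces $\lambda=1$ and $y=x$. For $y\ne x$, we conclude from (8) and (3) that $F(y)>J(x)\ge F(x)$. $\square$

This argument has several antecedents. The perturbation with $u=b/\|b\|$ is used in [1, Appendix A] for the sufficiency half of the zero test, and our starting point was to put the residual in place of $b$. At a regular solution, our perturbation coincides with $-uq^T(x)$. The Pythagorean theorem is applied to the latter in [1, Appendix C], after the inner maximum and uniqueness have been established separately. Perturbations that project columns are also used in [5, Theorem 6] to prove sparsity.

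For the $\ell_1$ penalty, (7) is the equality of primal and dual values in [10, Proposition 3.1]. That paper also records when $PA$ has full column rank [10, Corollary 2.2] and expresses the solution through a subset of the projected columns [10, Proposition 3.8]. What we add is the use of $PA$ as one valid choice of data that proves optimality and uniqueness in (1) at once, whichever blocks vanish.

### B. Statement of the Solution

The following statement contains [1, Theorem 2].

*Theorem 1 (BDU Estimation):* Let $A\in\mathbb{R}^{N\times n}$ have rank $n$, let $b\in\mathbb{R}^N$ lie outside $\mathcal{R}(A)$, and let $\eta_1,\ldots,\eta_K\ge0$. Then (1) has exactly one solution $\hat x$, and $\hat x$ is the only balanced vector. Moreover:

I) $\hat x=0$ if and only if $\eta_i\ge\|A_i^Tb\|/\|b\|$ for every $i$.

II) $\hat x\ne0$ if and only if $\eta_i<\|A_i^Tb\|/\|b\|$ for some $i$. There are then two possibilities.

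II.1) $\hat x$ is regular if and only if some regular vector satisfies (5). When this happens, $\hat x$ is the only solution of (5), and (6) has exactly one solution $(x,\alpha)$, in which $x=\hat x$.

II.2) If no regular vector satisfies (5), then $\hat x$ is a boundary vector.

*Proof:* A balanced vector exists by Lemma 1, and any balanced vector is the unique minimizer of $F$ by Lemma 2. This proves the first assertion. Since $u(0)=b/\|b\|$, writing out (4) at $x=0$ gives I) and its negation II).

For any $x$, take $\alpha$ as in (6), so that $D_\alpha x=\|Ax-b\|\,q(x)$. The left-hand side of (5) and the vector $(A^TA+D_\alpha)x-A^Tb$ are then both equal to

$$A^T(Ax-b)+\|Ax-b\|\,q(x)=\|Ax-b\|\,\bigl[q(x)-A^Tu(x)\bigr].$$

Hence (5) and (6) each say that $A^Tu(x)=q(x)$. This equation implies (4) for every $x$, so only $\hat x$ can satisfy it. For regular $x$ it is identical to (4), so a regular $\hat x$ does satisfy it. This proves II.1). In case II.2), $\hat x$ is nonzero and, by II.1), not regular. $\square$

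### C. Two Consequences

The first consequence concerns the regularization parameters. For nonnegative $\alpha_i$, the matrix $A^TA+D_\alpha$ is positive definite, so $x=(A^TA+D_\alpha)^{-1}A^Tb$ can be eliminated from (6). This leaves the $K$ coupled scalar equations of [1, Sections V-A and VI]. When $\hat x$ is regular, II.1) shows that they have exactly one nonnegative root $(\alpha_1,\ldots,\alpha_K)$.

The second is that the minimum and the maximum in (1) can be interchanged.

*Corollary 1 (Saddle Point):* Under the assumptions of Theorem 1, let $\hat u=u(\hat x)$ and $\hat A=A-\hat u\hat u^TA$. Then $\hat A-A$ is valid, and for every valid $\delta A$ and every $y$,

$$\|b-(A+\delta A)\hat x\|\ \le\ \|b-\hat A\hat x\|\ \le\ \|b-\hat Ay\|.$$

*Proof:* Validity was shown in the proof of Lemma 2. The equality in (8), with $x=\hat x$, shows that the middle term is $J(\hat x)$ and gives the second inequality. The first inequality follows from (3). $\square$

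## VI. Concluding Remarks

Under the assumptions (2) of [1], the BDU theorem follows from the triangle inequality, a first-derivative test at a minimizer of $J$, and the identity in (8). The optimality conditions (4) are not new. The simplification lies in showing directly that they single out the solution of the min-max problem, without evaluating the inner maximum at a general point, proving strict convexity, or using subdifferentials. The same conditions certify a boundary solution without the comparison among reduced problems described in [1, Section V-B]. We have not treated data that violate (2), for which the residual may vanish and the solution need not be unique.

## References

Where an arXiv number is given, statement and section numbers refer to the arXiv version.

[1] A. H. Sayed and S. Chandrasekaran, "Parameter estimation with multiple sources and levels of uncertainties," *IEEE Trans. Signal Processing*, vol. 48, no. 3, pp. 680–692, Mar. 2000.

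[2] L. El Ghaoui and H. Lebret, "Robust solutions to least-squares problems with uncertain data," *SIAM J. Matrix Anal. Appl.*, vol. 18, no. 4, pp. 1035–1064, 1997.

[3] S. Chandrasekaran, G. H. Golub, M. Gu, and A. H. Sayed, "Parameter estimation in the presence of bounded data uncertainties," *SIAM J. Matrix Anal. Appl.*, vol. 19, no. 1, pp. 235–252, 1998.

[4] A. H. Sayed, V. H. Nascimento, and S. Chandrasekaran, "Estimation and control with bounded data uncertainties," *Linear Algebra Appl.*, vol. 284, pp. 259–306, 1998.

[5] H. Xu, C. Caramanis, and S. Mannor, "Robust regression and Lasso," *IEEE Trans. Inform. Theory*, vol. 56, 2010. arXiv:0811.1790.

[6] W. Yang and H. Xu, "A unified robust regression model for Lasso-like algorithms," in *Proc. 30th Int. Conf. Machine Learning*, PMLR vol. 28, no. 3, pp. 585–593, 2013.

[7] D. Bertsimas and M. S. Copenhaver, "Characterization of the equivalence of robustification and regularization in linear and matrix regression," *Eur. J. Oper. Res.*, vol. 270, 2018. arXiv:1411.6160.

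[8] F. Bunea, J. Lederer, and Y. She, "The group square-root Lasso: Theoretical properties and fast algorithms," *IEEE Trans. Inform. Theory*, vol. 60, 2014. arXiv:1302.0261.

[9] B. Stucky and S. van de Geer, "Sharp oracle inequalities for square root regularization," *J. Mach. Learn. Res.*, vol. 18, 2017. arXiv:1509.04093.

[10] A. Berk, S. Brugiapaglia, and T. Hoheisel, "Square root LASSO: Well-posedness, Lipschitz stability and the tuning trade off," *SIAM J. Optim.*, vol. 34, 2024. arXiv:2303.15588.
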